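# A Short Proof of the Complexity Bound for Improving Hit-and-Run

Claude

*Autonomous unpublished manuscript*

**Abstract.** Improving Hit-and-Run minimizes a function by sampling a point on a random chord through the current iterate and moving there if the point is better. Zabinsky, Smith, McDonald, Romeijn and Kaufman proved that it needs $O(n^{5/2})$ expected function evaluations to reach a fixed relative accuracy on an $n$-dimensional elliptical program. In their analysis the feasible region is the level ellipsoid through the starting point, and the direction distribution is matched to that ellipsoid. Under the same assumptions we give a short proof of their theorem, including its explicit inequality in every dimension. The key step is one integration by parts along a line. It yields the bound $(4q/r-3)\,n^{3/2}$, where $q$ and $r$ are the initial and target radii. For fixed $r/q<1$, the exponent $3/2$ cannot be lowered.

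**Key words.** Random search, Hit-and-Run, drift analysis, algorithm complexity, global optimization.

## 1. Introduction

Random search methods are easy to describe, but their running times can be hard to estimate. This paper gives an elementary estimate for one of them, the Improving Hit-and-Run algorithm (IHR) of Zabinsky, Smith, McDonald, Romeijn and Kaufman [13]. The algorithm applies to the problem

$$\min_{x\in S} f(x), \tag{P}$$

with $f$ continuous on a convex body $S\subset\mathbf R^n$. It proposes points by the Hit-and-Run sampler [10] and keeps those that lower $f$.

The main theorem of [13], Corollary 3.6 there, concerns objective functions whose level sets are concentric similar ellipsoids, one of which is $S$. It bounds the expected number of function evaluations by an explicit expression of order $n^{5/2}$ at fixed relative accuracy. The proof first computes the one-step distribution in spherical coordinates, as a hypergeometric function of two variables. It then estimates the waiting time between improvements. Finally it bounds the number of improvements by a comparison, through an auxiliary algorithm, with pure adaptive search [9, 12]. This is the only earlier proof we know.

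Related algorithms have been studied through their expected progress in one step. Stich, Müller and Gärtner [11] treat line searches in random directions in this way. Jägersküpper [5] gives lower bounds, linear in $n$, that hold however the point on the random line is chosen. Akimoto, Auger and Glasmachers [1] use a potential function to analyze an evolution strategy on a spherical objective. The general method is called drift analysis; see Hajek [3], He and Yao [4], and the survey by Lengler [7].

We apply this standard method to IHR. Our contribution is a potential, essentially the negative reciprocal of the distance to the optimum, whose expected decrease along any one line can be bounded by a short calculation. Summing over the iterations then bounds the number of function evaluations directly. The argument needs no hypergeometric functions, no separate count of improving points, and no comparison of processes. It also gains a factor of $n$. No result of [13] is assumed.

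## 2. Improving Hit-and-Run

The algorithm has one parameter, a positive definite matrix $H$ that determines the distribution of the search directions.

IMPROVING HIT-AND-RUN (IHR) [13]

*Step 0.* Choose $X_0\in S$ and put $j=0$.

*Step 1.* Draw $D_j$ from the normal distribution $N(0,H^{-1})$, independently of the past.

*Step 2.* Draw a candidate $C_j$ uniformly from the chord $S\cap\{X_j+\lambda D_j:\lambda\in\mathbf R\}$.

*Step 3.* Put $X_{j+1}=C_j$ if $f(C_j)<f(X_j)$, and $X_{j+1}=X_j$ otherwise.

*Step 4.* Increase $j$ by one and go to Step 1.

Each iteration costs one function evaluation. We omit a stopping rule because we study the first time a given value is reached.

## 3. Polynomial Performance

### 3.1. DEFINITIONS AND NOTATION

As in [13], problem (P) is an *elliptical program* if

$$f(x)=h\big(\|A(x-x_*)\|\big),$$

where $A$ is an invertible $n\times n$ matrix, $h$ is strictly increasing on $[0,\infty)$, and $\|\cdot\|$ is the Euclidean norm. We make the standing assumptions of [13, Sections 3.1 and 3.2]: for some $q>0$,

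$$H=A'A,\qquad S=\{x:\|A(x-x_*)\|\le q\},\qquad \|A(X_0-x_*)\|=q. \tag{1}$$

The *radius* of the $j$th iterate is $\rho_j=\|A(X_j-x_*)\|$, so that $q=\rho_0\ge\rho_1\ge\cdots$. For $0<r\le q$, the *sample point count*

$$N(r)=\min\{j\ge0:\rho_j\le r\}$$

is the number of iterations needed to reach the value $h(r)$ or better. We write $\mathcal F_j$ for the history of the algorithm up to the determination of $X_j$.

The dimension enters the analysis through a single number. Let $U=(U_1,\dots,U_n)$ be uniform on the unit sphere, and put

$$\mu_n=E|U_1|^3.$$

By symmetry $E[U_1^2]=1/n$, so Jensen's inequality gives

$$\mu_n\ge n^{-3/2}. \tag{2}$$

Two more quantities are needed only to state the theorem of [13] in its original form. The first is

$$\gamma(n)=\frac{\Gamma\left(\frac{n+1}2\right)\Gamma\left(\frac12\right)}{\Gamma\left(\frac n2\right)}.$$

The second is $K(r)^{PAS}$, the number of iterations that *pure adaptive search* needs to reach the value $h(r)$ or better from $X_0$. That algorithm draws each iterate uniformly from the set of feasible points better than the current one.

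### 3.2. COMPLEXITY ANALYSIS

We begin by describing one iteration on its search line. The change of variables and the chord lengths behind this description also appear in [13].

**LEMMA 3.1.** *Consider an elliptical program satisfying (1), and condition on $\mathcal F_j$, with $\rho_j=\rho>0$. The direction $D_j$ determines a number $t$ distributed as $\rho|U_1|$. Put $b=\sqrt{\rho^2-t^2}$ and $L=\sqrt{q^2-b^2}$. Then $0<t\le L\le q$ almost surely, and given $D_j$,*

$$\rho_{j+1}^2=b^2+\min(s,t)^2,\qquad s\text{ uniform on }[0,L]. \tag{3}$$

*Proof.* See Appendix A.

By (3), the squared radius falls on average by $2t^3/(3L)$, which is at least a constant times $\rho^3$ after averaging over directions. This suggests that $1/\rho$ grows at a steady rate. Accordingly, for fixed $0<r<q$, we define the *potential*

$$V(\rho)=\begin{cases}\dfrac{4q}{r}-\dfrac{3q}{\rho}&\text{if }\rho>r,\\[2mm] 0&\text{if }\rho\le r.\end{cases}$$

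It is nonnegative and nondecreasing, with a jump of size $q/r$ at $r$. Rescaling a process to make its progress uniform is the idea of variable drift [2, 6, 8]. Adding a jump at the target is also a known device; see [7, Example 2].

**LEMMA 3.2.** *In the setting of Lemma 3.1, if $\rho>r$, then*

$$E[V(\rho_j)-V(\rho_{j+1})\mid\mathcal F_j,D_j]\ge (t/\rho)^3.$$

*Proof.* See Appendix A.

Until the target is reached, each iteration therefore removes on average at least $\mu_n$ from a potential that starts at $4q/r-3$. This gives the complexity bound.

**THEOREM 3.3.** *For an elliptical program satisfying (1), with $n\ge1$ and $0<r\le q$,*

$$E[N(r)]\le\frac1{\mu_n}\left(\frac{4q}r-3\right)\le\left(\frac{4q}r-3\right)n^{3/2}.$$

*Proof.* See Appendix A.

The order $O(n^{5/2})$ follows at once. To recover the explicit inequality of [13] as well, we use two standard identities.

**LEMMA 3.4.** *For $n\ge1$ we have $1/\mu_n=\frac{n+1}2\gamma(n)$. For an elliptical program satisfying (1) and $0<r<q$, we have $E[K(r)^{PAS}]=1+n\ln(q/r)$.*

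*Proof.* See Appendix A.

**COROLLARY 3.5** (the main theorem of [13]). *For an elliptical program satisfying (1), with $n\ge1$ and $0<r\le q$,*

$$E[N(r)]\le\frac qr\,\gamma(n)\,n\,E[K(r)^{PAS}].$$

*For fixed $q/r$, the right-hand side is $O(n^{5/2})$.*

*Proof.* If $r=q$, both sides vanish, so let $\kappa=q/r>1$. If $n=1$, the candidates are independent and uniform on $S$. Hence $E[N(r)]=\kappa$, which suffices because $\gamma(1)=1$.

If $n\ge2$, then $(n+1)/2\le 3n/4$. Theorem 3.3, Lemma 3.4 and the inequality $\kappa-1\le\kappa\ln\kappa$ give

$$E[N(r)]\le n\gamma(n)\left(3\kappa-\tfrac94\right)\le n\gamma(n)\big(\kappa+2(\kappa-1)\big)\le n\gamma(n)\,\kappa\,(1+n\ln\kappa),$$

which is the stated inequality. Finally, $\gamma(n)\le2\sqrt n$ by (2) and Lemma 3.4, so the last expression is $O(n^{5/2})$. ∎

## 4. Discussion

The proof uses only the mean progress of an iteration. This loses nothing in the order of growth in $n$, as the following lower bound shows. It plays no part in the proof of Corollary 3.5.

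**THEOREM 4.1.** *For an elliptical program satisfying (1), with $n\ge1$ and $0<r\le q$,*

$$E[N(r)]\ge\frac1{\mu_n}\left(1-\frac{r^2}{q^2}\right)^{3/2}\ge\frac{n^{3/2}}{\sqrt3}\left(1-\frac{r^2}{q^2}\right)^{3/2}.$$

*Proof.* See Appendix B.

Thus under (1), $E[N(r)]=\Theta(n^{3/2})$ for every fixed ratio $r/q\in(0,1)$.

The assumption on $S$ in (1) is introduced in [13] as involving no loss of generality. We have listed it as a hypothesis because some restriction on $S$ is necessary, for the bound of [13] as well as ours. To see this, take $A=I$, $x_*=0$ and $\|X_0\|=q>r$, and let $S$ be the convex hull of $X_0$ and the ball of radius $r$ about $0$. A line through $X_0$ contains another point of $S$ only if it meets that ball. This has probability $P(U_1^2\ge1-r^2/q^2)$, the measure of two spherical caps, which is exponentially small in $n$ for fixed $r/q$. Even the first move then takes exponential expected time.

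## Appendix

### A. PROOFS FOR THE COMPLEXITY ANALYSIS

*Proof of Lemma 3.1.* Apply the map $x\mapsto A(x-x_*)$. It sends $S$ to the ball of radius $q$ about the origin, and it sends uniform points on chords to uniform points on chords. The new direction $AD_j$ is centered normal with covariance $A(A'A)^{-1}A'=I$, so $u=AD_j/\|AD_j\|$ is uniform on the unit sphere.

Let $z$ be the image of $X_j$, and put $t=|\langle z,u\rangle|$. By rotational symmetry $t$ is distributed as $\rho|U_1|$, and in particular it is almost surely positive. By Pythagoras' theorem the search line has distance $b$ from the origin, and its chord has half-length $L$. The point $z$ lies on this chord at distance $t$ from the midpoint, so $t\le L\le q$.

The distance $s$ of the candidate from the midpoint is uniform on $[0,L]$. The candidate has squared radius $b^2+s^2$, and since $h$ is strictly increasing, it is accepted exactly when $s<t$. This gives (3). ∎

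*Proof of Lemma 3.2.* Put

$$g(s)=V\big(\sqrt{b^2+s^2}\big),\qquad a=\sqrt{\max(r^2-b^2,0)}.$$

Then $a\le r$ and $a<t$. The function $g$ vanishes on $[0,a)$. On $(a,t]$ it is smooth and satisfies

$$g(s)\ge\frac qr,\qquad g'(s)=\frac{3qs}{(b^2+s^2)^{3/2}}\ge\frac{3qs}{\rho^3}.$$

By (3), the expected decrease of the potential is $\frac1L\int_0^t(g(t)-g(s))\,ds$. Integration by parts on $(a,t]$ gives

$$\begin{aligned}
\int_0^t\big(g(t)-g(s)\big)\,ds&=t\,g(t)-\int_a^t g(s)\,ds\\
&=a\,g(a+)+\int_a^t s\,g'(s)\,ds\\
&\ge q\left(\frac ar+\frac{t^3-a^3}{\rho^3}\right)\ \ge\ q\,\frac{t^3}{\rho^3}.
\end{aligned}$$

The last step uses $a/r\ge(a/r)^3\ge(a/\rho)^3$. Dividing by $L\le q$ completes the proof. ∎

*Proof of Theorem 3.3.* Since $N(q)=0$, assume $r<q$. The events $\{N(r)>j\}$ and $\{\rho_j>r\}$ coincide. On this event, Lemmas 3.1 and 3.2 give

$$E[V(\rho_j)-V(\rho_{j+1})\mid\mathcal F_j]\ge\mu_n.$$

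Off this event, both potentials are zero. Taking expectations and summing, we obtain for every $m$

$$\mu_n\sum_{j=0}^{m-1}P(N(r)>j)\le V(q)-E[V(\rho_m)]\le\frac{4q}r-3.$$

As $m\to\infty$, the sum increases to $E[N(r)]$. This proves the first inequality, and (2) gives the second. ∎

*Proof of Lemma 3.4.* Write a standard normal vector in $\mathbf R^n$ as $G=\|G\|U$, with $\|G\|$ and $U$ independent. The third moment of the chi distribution is

$$E\|G\|^3=2^{3/2}\,\Gamma\!\left(\tfrac{n+3}2\right)\Big/\Gamma\!\left(\tfrac n2\right),$$

and $E|G_1|^3$ is the case $n=1$ of this formula. Hence

$$\frac1{\mu_n}=\frac{E\|G\|^3}{E|G_1|^3}=\frac{\Gamma\left(\frac{n+3}2\right)\Gamma\left(\frac12\right)}{\Gamma\left(\frac n2\right)}=\frac{n+1}2\,\gamma(n).$$

The second identity follows from the Poisson description of pure adaptive search (cf. [12]). If $R_0=q,R_1,\dots$ are its radii, the volume ratios $(R_{k+1}/R_k)^n$ are independent and uniform on $(0,1)$. The numbers $n\ln(q/R_k)$, $k\ge1$, are therefore the points of a Poisson process of rate one. The count $K(r)^{PAS}$ is one more than the number of these points below $n\ln(q/r)$, so its mean is $1+n\ln(q/r)$. ∎

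### B. THE LOWER BOUND

*Proof of Theorem 4.1.* Put $W_j=(q^2-\rho_j^2)^{3/2}$, a nondecreasing sequence with $W_0=0$. In the notation of Lemma 3.1,

$$W_j=(L^2-t^2)^{3/2},\qquad W_{j+1}=\big(L^2-\min(s,t)^2\big)^{3/2}.$$

The derivative of $w^{3/2}$ on $[0,L^2]$ is at most $3L/2$, so

$$E[W_{j+1}-W_j\mid\mathcal F_j,D_j]\le\frac1L\int_0^t\frac{3L}2\,(t^2-s^2)\,ds=t^3.$$

Averaging over $D_j$ gives $E[W_{j+1}-W_j\mid\mathcal F_j]\le q^3\mu_n$. By Theorem 3.3, $N(r)$ is almost surely finite. Since the increments are nonnegative and $\{N(r)>j\}\in\mathcal F_j$,

$$(q^2-r^2)^{3/2}\le E[W_{N(r)}]=\sum_{j\ge0}E\big[(W_{j+1}-W_j)\mathbf 1_{\{N(r)>j\}}\big]\le q^3\mu_n\,E[N(r)].$$

This proves the first inequality. For the second, take $G$ as in the proof of Lemma 3.4. Then $E[U_1^4]=E[G_1^4]/E\|G\|^4=3/(n(n+2))$, and the Cauchy–Schwarz inequality gives $\mu_n^2\le E[U_1^2]\,E[U_1^4]\le3/n^3$. ∎
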